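# A SHORT PROOF OF THE REGRET BOUND FOR STOCHASTIC ONLINE BREGMAN BILEVEL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the main theorem of *Bregman Geometry for Stochastic Online Bilevel Optimization*, which bounds the local regret of a single-loop method with time-smoothed hypergradients. Each stored hypergradient acts on $w$ consecutive steps, and those steps add up to a vector no longer than the diameter of the domain. This bounds the movement of the outer iterates whatever the quality of the estimates, after which one contraction estimate and the triangle inequality bound the regret. We need neither a descent lemma nor a recursion coupling regret with estimation error. The resulting inequality is explicit, holds for every outer step size, and has no function-variation term. A planar example shows that its dependence on the diameter and the step size cannot be removed.

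## 1 INTRODUCTION

Online bilevel optimization models tasks, such as hyperparameter tuning on streaming data, in which both levels of a nested problem drift over time (Tarzanagh et al., 2024; Lin et al., 2023). In round $t=1,\dots,T$ the problem is

$$\min_{\lambda\in\mathcal X}\ F_t(\lambda)+h(\lambda),\qquad F_t(\lambda):=f_t(\lambda,\beta_t^*(\lambda)),\qquad \beta_t^*(\lambda):=\arg\min_{\beta\in\mathbb R^{d_2}}g_t(\lambda,\beta),\tag{1}$$

where $f_t=\mathbb E_\epsilon f_t(\cdot,\cdot,\epsilon)$ and $g_t=\mathbb E_\zeta g_t(\cdot,\cdot,\zeta)$ are accessed through samples.

The paper *Bregman Geometry for Stochastic Online Bilevel Optimization*, cited as [BG], studies the algorithm SOBBO. Each round makes one inner stochastic gradient step and one outer Bregman step along the mean of the last $w$ hypergradient estimates. In the notation of Section 2, its main result (Theorem 6, restated as Theorem 17) is

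$$\mathbb E\,BLR_w(T)\le O\!\left(\frac{T\kappa_g^3}{w\rho}\Big(1+\frac{\kappa_g^2+\sigma_f^2+\kappa_g^2\sigma_g^2}{\rho}\Big)+\frac{V_{1,T}}{\rho}+\frac{\kappa_g^2H_{2,T}}{\rho^2}\right).\tag{2}$$

Two obstacles account for the length of the existing argument.

**Obstacle 1: Descent.** Following Aydore et al. (2019) and Lin et al. (2023), [BG] measures progress by the decrease of a time-smoothed objective. This requires smoothness of $F_t$ and control of its values and drift. Moreover, an average of old gradients need not be a descent direction (Section 6).

**Obstacle 2: Feedback.** In Bohne et al. (2024) and [BG], the regret is bounded by the hypergradient error, which is in turn bounded by past regret and past error. Closing this loop takes nested discounted sums and a special step-size condition.

| | [BG] | This paper |
|---|---|---|
| Outer progress | descent of a smoothed objective | one exchange of sums |
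| Smoothness, size and drift of $F_t$ | used | not used |
| Error bounded by regret and past error | yes | no |
| Outer step in the explicit bound | two upper limits | arbitrary |

**Table 1: Ingredients of the two arguments.**

Other recent analyses address different statements. Nazari et al. (2025) treat regret without a window. Jia et al. (2026) treat that regret and one in which both objectives are averaged. Bohne et al. (2026) evaluate all gradients in the window at the current point, at the price of an additional staleness term.

The closest precedent for our idea is Aydore et al. (2018, Section 3.1). They telescope unprojected, unaveraged gradient steps to bound a window of gradients by a diameter. Gradient equilibrium (Angelopoulos et al., 2025) rests on a similar observation. We telescope inside the proximal inequality instead, which accommodates averaging, constraints, regularization and changing geometry.

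**Our contributions.**

1. **A movement bound that ignores estimation error.** Lemma 2 holds for arbitrary input vectors and removes both obstacles.
2. **A short proof of (2).** Theorem 5 is an explicit inequality, and Corollary 5.1 deduces (2) without the $V_{1,T}$ term. The other ingredients are standard, and we prove them as well.
3. **A matching example.** Proposition 6 shows that the constants in our bound are not an artifact of the method.

Section 2 fixes the setting. Sections 3 and 4 treat the outer step and the estimation error. Section 5 states the regret bounds and Section 6 the example. The appendices contain all proofs.

## 2 PRELIMINARIES

### 2.1 NOTATION AND ASSUMPTIONS

Norms are Euclidean or spectral. The functions $f_t,g_t$ are fixed in advance. The regularizer $h$ is convex and continuous on $\mathcal X$ and, as in the algorithm of [BG], does not depend on $t$. We keep the assumptions of [BG] and their labels.

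**Assumption A** (Smoothness). *For every $t$ and every sample, $f_t$ is $\ell_{f,0}$-Lipschitz, $\nabla f_t$ is $\ell_{f,1}$-Lipschitz, $\nabla g_t$ is $\ell_{g,1}$-Lipschitz, and $\nabla^2_{\lambda\beta}g_t,\nabla^2_{\beta\beta}g_t$ are $\ell_{g,2}$-Lipschitz.*

**Assumption B** (Strong convexity). *Each $g_t(\lambda,\cdot,\zeta)$ is $\mu_g$-strongly convex.*

**Assumption C** (Sampling). *Samples are independent and sampled derivatives are unbiased. The sampled inner gradient has variance at most $\sigma_g^2$. The hypergradient estimate (8) has variance at most $\sigma_f^2$.*

This is the meaning of $\sigma_f^2$ in [BG, equation 39] and in Bohne et al. (2024).

**Assumption D** (Domain). *$\mathcal X\subset\mathbb R^{d_1}$ is compact and convex, of diameter at most $S$.*

**Assumption E** (Values). *$|F_t|\le Q$ on $\mathcal X$.* Our proof does not use this assumption.

**Assumption F** (Geometry). *Each $\phi_t$ is $C^1$ and $\rho$-strongly convex on $\mathcal X$.* It may be chosen adaptively.

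We write

$$\kappa_g:=\frac{\ell_{g,1}}{\mu_g},\qquad G:=\ell_{f,0}(1+\kappa_g),\qquad M:=(1+\kappa_g)\Big(\ell_{f,1}+\frac{\ell_{f,0}\ell_{g,2}}{\mu_g}\Big).$$

The constant $\ell_{F,1}$ of [BG] equals $(1+\kappa_g)M$. The initial errors are $\Delta_h:=h(\lambda_1)-\min_{\mathcal X}h$ and $\Delta_\beta:=\mathbb E\|\beta_2-\beta_1^*(\lambda_1)\|^2$.

Define

$$\widetilde\nabla f_t:=\nabla_\lambda f_t-\nabla^2_{\lambda\beta}g_t\,(\nabla^2_{\beta\beta}g_t)^{-1}\,\nabla_\beta f_t.\tag{3}$$

Differentiating $\nabla_\beta g_t(\lambda,\beta_t^*(\lambda))=0$ gives the usual formula $\nabla F_t(\lambda)=\widetilde\nabla f_t(\lambda,\beta_t^*(\lambda))$. In particular, $\|\nabla F_t\|\le G$.

### 2.2 BREGMAN PROXIMAL GRADIENT

Let $\mathcal D_\phi(x,u):=\phi(x)-\phi(u)-\langle\nabla\phi(u),x-u\rangle$. For a step size $\alpha>0$ and $u\in\mathcal X$, put

$$P_t(u,q):=\arg\min_{x\in\mathcal X}\Big\{\langle q,x\rangle+h(x)+\tfrac1\alpha\mathcal D_{\phi_t}(x,u)\Big\},\qquad \mathcal G_t(u,q):=\frac{u-P_t(u,q)}{\alpha}.$$

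**Lemma 1** (Ghadimi et al., 2016). *With $u^+=P_t(u,q)$,*

$$\tfrac\rho\alpha\|u-u^+\|^2\le\langle q,u-u^+\rangle+h(u)-h(u^+),\tag{4}$$

$$\|\mathcal G_t(u,q)-\mathcal G_t(u,q')\|\le\|q-q'\|/\rho.\tag{5}$$

### 2.3 GENERALIZED BILEVEL LOCAL REGRET

For random vectors $x_1,\dots,x_T$, extended by $x_t=0$ for $t\le0$, let

$$\bar x_t:=\frac1w\sum_{i=0}^{w-1}x_{t-i},\qquad \|x\|_T^2:=\sum_{t=1}^T\mathbb E\|x_t\|^2.$$

With $p_t:=\nabla F_t(\lambda_t)$, the regret of [BG] is

$$BLR_w(T):=\sum_{t=1}^T\|\mathcal G_t(\lambda_t,\bar p_t)\|^2.$$

We bound its expectation, as the proof in [BG] does. The drift of the problem is measured by

$$H_{2,T}:=\sum_{t=2}^T\sup_{\lambda\in\mathcal X}\|\beta_t^*(\lambda)-\beta_{t-1}^*(\lambda)\|^2,\qquad V_{1,T}:=\sum_{t=1}^T\sup_{\lambda\in\mathcal X}|F_{t+1}(\lambda)-F_t(\lambda)|.$$

## 3 BREGMAN STEPS UNDER AN ARBITRARY ORACLE

Write $d_t:=\lambda_t-\lambda_{t+1}$. For any vectors $v_t$, collecting the terms that contain a given $v_j$ yields

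$$\sum_{t=1}^T\langle\bar v_t,d_t\rangle=\frac1w\sum_{j=1}^T\big\langle v_j,\ \lambda_j-\lambda_{\min\{j+w,\,T+1\}}\big\rangle.\tag{6}$$

Every displacement on the right has length at most $S$. Together with (4), this gives the key lemma.

**Lemma 2** (Outer movement). *Suppose Assumptions D and F. Let $v_1,\dots,v_T$ be any vectors, let $\alpha>0$, and let $\lambda_{t+1}=P_t(\lambda_t,\bar v_t)$. Then*

$$\sum_{t=1}^T\|d_t\|^2\le\frac\alpha\rho\Big(\frac Sw\sum_{t=1}^T\|v_t\|+\Delta_h\Big).\tag{7}$$

With exact hypergradients, the left side is $\alpha^2BLR_w(T)$, so $BLR_w(T)\le(GST/w+\Delta_h)/(\alpha\rho)$. Since (7) holds on every sample path, it applies equally to noisy and biased estimates.

## 4 BREGMAN STEPS UNDER HYPERGRADIENT ESTIMATION

### 4.1 STOCHASTIC HYPERGRADIENT ESTIMATION

SOBBO uses the Neumann estimator of Ghadimi & Wang (2018), with the standard scale $\ell_{g,1}$. Fix an integer $m\ge1$. Draw $k$ uniformly from $\{0,\dots,m-1\}$, draw $\epsilon,\zeta^0,\dots,\zeta^{m-1}$ independently, and set

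$$\begin{aligned}
v&:=\nabla_\lambda f_t(\lambda,\beta,\epsilon)-\nabla^2_{\lambda\beta}g_t(\lambda,\beta,\zeta^0)\,N\,\nabla_\beta f_t(\lambda,\beta,\epsilon),\\
N&:=\frac m{\ell_{g,1}}\prod_{j=1}^k\Big(I-\frac{\nabla^2_{\beta\beta}g_t(\lambda,\beta,\zeta^j)}{\ell_{g,1}}\Big).
\end{aligned}\tag{8}$$

**Lemma 3** (Standard estimates; cf. Ghadimi & Wang, 2018). *Under Assumptions A–C:*

1. *$\beta_t^*$ is $\kappa_g$-Lipschitz.*
2. *$\widetilde\nabla f_t(\lambda,\cdot)$ is $M$-Lipschitz.*
3. *$\mathbb E\|v\|\le G$, and $\|\mathbb Ev-\widetilde\nabla f_t(\lambda,\beta)\|\le B:=\ell_{f,0}\kappa_g(1-1/\kappa_g)^m$.*

### 4.2 THE SINGLE-LOOP METHOD

**Algorithm 1** (SOBBO; Algorithm 3 of [BG] with $K=1$). Start from $\lambda_1\in\mathcal X$ and $\beta_1\in\mathbb R^{d_2}$. For $t=1,\dots,T$:

1. Set $\beta_{t+1}=\beta_t-\frac\eta s\sum_{i=1}^s\nabla_\beta g_t(\lambda_t,\beta_t,\zeta_{t,i})$.
2. Compute $v_t$ from (8) at $(\lambda_t,\beta_{t+1})$, using fresh samples.
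3. Set $\lambda_{t+1}=P_t(\lambda_t,\bar v_t)$.

The inner error $e_t:=\beta_{t+1}-\beta_t^*(\lambda_t)$ obeys the familiar tracking recursion, also used by Lin et al. (2023) and [BG]. We need only its sum over $t$.

**Lemma 4** (Inner tracking). *Suppose Assumptions A–C. Let $0<\eta\le2/(\ell_{g,1}+\mu_g)$ and $\delta:=\eta\mu_g$. Then*

$$\|e\|_T^2\le\frac{2(\kappa_g^2\|d\|_T^2+H_{2,T})}{\delta^2}+\frac{\Delta_\beta}{\delta}+\frac{T\eta^2\sigma_g^2}{s\delta}.$$

## 5 CONVERGENCE ANALYSIS

Lemma 2 bounds $d$, Lemma 4 then bounds $e$, and the two together bound the regret.

**Theorem 5.** *(Proof in Appendix B.) Suppose Assumptions A–D and F. For all $\alpha>0$, all $0<\eta\le2/(\ell_{g,1}+\mu_g)$ and all integers $w,s,m\ge1$, Algorithm 1 satisfies*

$$\begin{aligned}
\mathbb E\,BLR_w(T)\le{}&\frac4{\alpha\rho}\Big(1+\frac{2\alpha^2M^2\kappa_g^2}{\rho^2\delta^2}\Big)\Big(\frac{GST}w+\Delta_h\Big)+\frac{4T}{\rho^2}\Big(\frac{\sigma_f^2}w+B^2\Big)\\
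&+\frac{4M^2}{\rho^2}\Big(\frac{2H_{2,T}}{\delta^2}+\frac{\Delta_\beta}\delta+\frac{T\eta^2\sigma_g^2}{s\delta}\Big).
\end{aligned}\tag{9}$$

To recover (2), we write the hypothesis $\eta=\Omega(1/\mu_g)$ of [BG] as $\eta\ge c/\mu_g$ with $c>0$ fixed. We also correct a sign in its choice of $m$, which should read $m=\log w/|\log(1-1/\kappa_g)|+1$. Its hypotheses then include

$$\frac c{\mu_g}\le\eta\le\min\Big\{\frac2{\ell_{g,1}+\mu_g},\frac1w\Big\},\qquad \alpha\le\frac{3\rho}{4\ell_{F,1}},\qquad (1-1/\kappa_g)^m\le\frac1w.\tag{10}$$

We do not need its second upper limit on $\alpha$.

**Corollary 5.1** (Theorem 6 of [BG]). *Under the assumptions of Theorem 5 and (10), the bound (2) holds for every $s\ge1$, even with the $V_{1,T}$ term deleted. The hidden constant is as follows.*

*(a) If $w\le T$ and $\alpha\ge c'\min\{1,\rho\}/\kappa_g^3$ for a fixed $c'>0$, it depends only on $c,c',\ell_{f,0},\ell_{f,1},\ell_{g,2},S,\Delta_h,\Delta_\beta$.*

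*(b) For the remaining $w$ and $\alpha$, it depends also on $\mu_g$ and on a Lipschitz constant of $h$ on $\mathcal X$. Such a constant exists whenever $h$ is a finite convex function on $\mathbb R^{d_1}$.*

Case (a) is the regime treated in [BG], whose last step replaces $1/\alpha$ by $O(\kappa_g^3)$ and absorbs the initial errors into $T/w$. Case (b) covers the degenerate choices that its statement also permits.

*Remark.* The conditions on $\eta$ in (10) force $1+\kappa_g\le2/c$ and $w\le\mu_g/c$. They therefore do not allow $w\to\infty$ on a fixed problem. Theorem 5 has no such restriction.

**Corollary 5.2** (Growing windows). *Fix the problem constants and $\rho$. Let $w\le T$ and $(1-1/\kappa_g)^m\le1/w$.*

*(a) For fixed $\alpha$, fixed $\eta\le2/(\ell_{g,1}+\mu_g)$ and $s=w$, we have $\mathbb E\,BLR_w(T)=O(T/w+H_{2,T})$.*

*(b) For $\alpha=1/\sqrt w$, $\eta=1/(\ell_{g,1}\sqrt w)$ and $s=1$, we have $\mathbb E\,BLR_w(T)=O(T/\sqrt w+wH_{2,T})$.*

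Part (a) is the single-loop rate of Bohne et al. (2024, Theorem 5.4) without $V_{1,T}$. If $H_{2,T}=o(T)$, part (b) with $w\asymp(T/(1+H_{2,T}))^{2/3}$ gives sublinear regret with an inner batch of size one.

## 6 A MATCHING EXAMPLE

Our constant involves the diameter $S$, whereas the calculation in [BG] involves the value bound $Q$. The next result shows that this change is necessary.

**Proposition 6.** *(Proof in Appendix C.) Let $2\le w\le T$ and $\alpha\ge10/w$. There is a noiseless Euclidean instance with*

$$h=0,\quad \rho=Q=1,\quad \kappa_g=2,\quad \mu_g=w,\quad S=4\alpha w,\quad V_{1,T}\le2w,\quad H_{2,T}=\Delta_\beta=0,$$

*and with $\ell_{f,0},\ell_{f,1},\ell_{g,2}$ absolute constants, on which Algorithm 1 with $\eta=1/(2w)$ has*

$$BLR_w(T)\ge\frac4{\pi^2}(T-w).$$

Thus the order $ST/(\alpha w)$ in (9) is attained. Now take $T=w^2$ with $w$ large. The regret has order $w^2$, while the expression inside the $O(\cdot)$ in (2) has order $w$. Both of the following choices satisfy all the step-size conditions of [BG].

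- With $\alpha=10/w$, the diameter is $40$. Hence Corollary 5.1(a) needs a lower bound on $\alpha$.
- With $\alpha$ a small absolute constant, every quantity listed in Corollary 5.1(a) except $S$ stays bounded, and so does $Q$. Hence $S$ cannot be replaced by $Q$.

*Remark.* The second choice contradicts the intermediate bound (58) of [BG]. The step that fails is the descent inequality which, with the smoothed objective expanded as in Lemma 13 there, reads

$$\frac1w\sum_{i=0}^{w-1}\big[F_{t-i}(\lambda_{t+1-i})-F_{t-i}(\lambda_{t-i})\big]\le-\langle\bar p_t,d_t\rangle+\frac{\ell_{F,1}}2\|d_t\|^2.$$

In our example, for $t\ge2w$, the left side is zero and the right side is $-\alpha(1-\alpha\ell_{F,1}/2)\|\bar p_t\|^2<0$. Lemma 2 therefore repairs the argument as well as shortening it.

## 7 CONCLUSION

On a bounded domain, window averaging alone limits how much Bregman iterates can move. Establishing this first separates the outer analysis from the inner one, and the regret bound for SOBBO follows by substitution. The function-variation term disappears because the proof never compares objective values.

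## REFERENCES

[BG] *Bregman Geometry for Stochastic Online Bilevel Optimization.* Manuscript.

A. N. Angelopoulos, M. I. Jordan, and R. J. Tibshirani. Gradient equilibrium in online learning: Theory and applications. arXiv:2501.08330, 2025.

S. Aydore, L. Dicker, and D. Foster. A local regret in nonconvex online learning. arXiv:1811.05095, 2018.

S. Aydore, T. Zhu, and D. Foster. Dynamic local regret for non-convex online forecasting. arXiv:1910.07927, 2019.

J. Bohne, D. Rosenberg, G. Kazantsev, and P. Polak. Online nonconvex bilevel optimization with Bregman divergences. arXiv:2409.10470, 2024.

J. Bohne, I. Petrulionyte, M. Arbel, J. Mairal, and P. Polak. Non-stationary functional bilevel optimization. arXiv:2601.15363, 2026.

S. Ghadimi, G. Lan, and H. Zhang. Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. *Mathematical Programming*, 155:267–305, 2016.

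S. Ghadimi and M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.

B. Goujaud, A. Taylor, and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.

T. Jia, H. Wang, and C. Chen. Achieving better local regret bound for online non-convex bilevel optimization. arXiv:2602.06457, 2026.

S. Lin, D. Sow, K. Ji, Y. Liang, and N. Shroff. Non-convex bilevel optimization with time-varying objective functions. arXiv:2308.03811, 2023.

P. Nazari, B. Hou, D. A. Tarzanagh, L. Shen, and G. Michailidis. Stochastic regret guarantees for online zeroth- and first-order bilevel optimization. arXiv:2511.01126, 2025.

D. A. Tarzanagh, P. Nazari, B. Hou, L. Shen, and L. Balzano. Online bilevel optimization: Regret analysis of online alternating gradient methods. *AISTATS*, 2024. arXiv:2207.02829.

## A PRELIMINARIES

**Proof of Lemma 1.** Optimality of $u^+$ gives, for all $x\in\mathcal X$,

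$$\tfrac1\alpha\langle\nabla\phi_t(u^+)-\nabla\phi_t(u),\,u^+-x\rangle\le\langle q,x-u^+\rangle+h(x)-h(u^+).$$

Taking $x=u$ and using strong convexity gives (4). Next take $x=u':=P_t(u,q')$, and add the same inequality with $(q,u^+)$ and $(q',u')$ exchanged. This yields $\frac\rho\alpha\|u^+-u'\|^2\le\langle q-q',u'-u^+\rangle$, and Cauchy–Schwarz gives (5). ∎

**Proof of Lemma 3.**

1. Strong convexity and the optimality conditions at $\lambda$ and $\lambda'$ give
$$\mu_g\|\beta_t^*(\lambda)-\beta_t^*(\lambda')\|\le\|\nabla_\beta g_t(\lambda,\beta_t^*(\lambda'))\|\le\ell_{g,1}\|\lambda-\lambda'\|.$$

2. The three factors of the product in (3) have norms at most $\ell_{g,1}$, $1/\mu_g$, $\ell_{f,0}$. Their Lipschitz constants are at most $\ell_{g,2}$, $\ell_{g,2}/\mu_g^2$, $\ell_{f,1}$, the second by $A^{-1}-C^{-1}=A^{-1}(C-A)C^{-1}$. So (3) has Lipschitz constant at most
$$\ell_{f,1}+\frac{\ell_{g,2}\ell_{f,0}}{\mu_g}+\frac{\kappa_g\ell_{g,2}\ell_{f,0}}{\mu_g}+\kappa_g\ell_{f,1}=M.$$

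3. Each factor in the product defining $N$ has norm at most $1-1/\kappa_g$. Averaging over $k$ gives $\ell_{g,1}\mathbb E\|N\|\le\sum_{k<m}(1-1/\kappa_g)^k\le\kappa_g$, so $\mathbb E\|v\|\le G$. With $A=\nabla^2_{\beta\beta}g_t(\lambda,\beta)$, independence gives
$$\mathbb EN=\frac1{\ell_{g,1}}\sum_{k<m}(I-A/\ell_{g,1})^k=A^{-1}-A^{-1}(I-A/\ell_{g,1})^m.$$
Also by independence, $\mathbb Ev$ is (3) with $\mathbb EN$ in place of $A^{-1}$. The bias is therefore at most $\ell_{g,1}\mu_g^{-1}(1-1/\kappa_g)^m\ell_{f,0}=B$. ∎

## B PROOF IN THE STOCHASTIC SETTING

**Proof of Lemma 2.** Sum (4) with $u=\lambda_t$ and $q=\bar v_t$, and apply (6):

$$\frac\rho\alpha\sum_{t=1}^T\|d_t\|^2\le\sum_{t=1}^T\langle\bar v_t,d_t\rangle+h(\lambda_1)-h(\lambda_{T+1})\le\frac Sw\sum_{t=1}^T\|v_t\|+\Delta_h.\qquad∎$$

**Proof of Lemma 4.** Note that $0<\delta\le1$. The map $\beta\mapsto\beta-\eta\nabla_\beta g_t(\lambda_t,\beta)$ fixes $\beta_t^*(\lambda_t)$. It is $(1-\delta)$-Lipschitz, because its symmetric Jacobian has spectrum in $[1-\eta\ell_{g,1},1-\delta]\subseteq[-(1-\delta),1-\delta]$.

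For $t\ge2$, put $z_t:=\beta_{t-1}^*(\lambda_{t-1})-\beta_t^*(\lambda_t)$, so that $\beta_t-\beta_t^*(\lambda_t)=e_{t-1}+z_t$. The sampling noise is conditionally centered, so

$$\begin{aligned}
\mathbb E\|e_t\|^2&\le(1-\delta)^2\,\mathbb E\|e_{t-1}+z_t\|^2+\eta^2\sigma_g^2/s\\
&\le(1-\delta)\,\mathbb E\|e_{t-1}\|^2+\delta^{-1}\mathbb E\|z_t\|^2+\eta^2\sigma_g^2/s.
\end{aligned}$$

The second line is convexity of $\|\cdot\|^2$ at the point $(1-\delta)e_{t-1}+\delta\cdot\frac{1-\delta}\delta z_t$.

By Lemma 3(1), $\sum_{t=2}^T\mathbb E\|z_t\|^2\le2\kappa_g^2\|d\|_T^2+2H_{2,T}$. Summing the recursion and adding $\mathbb E\|e_1\|^2=\Delta_\beta$ gives

$$\delta\|e\|_T^2\le\Delta_\beta+\frac2\delta\big(\kappa_g^2\|d\|_T^2+H_{2,T}\big)+\frac{T\eta^2\sigma_g^2}s.\qquad∎$$

**Proof of Theorem 5.** Let $\mathbb E_t$ condition on everything drawn before step 2 of round $t$. Split $v_t-p_t=n_t+b_t$, where $n_t:=v_t-\mathbb E_tv_t$ and $b_t:=\mathbb E_tv_t-p_t$.

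The $n_t$ are martingale differences, hence orthogonal in $L^2$, so $\|\bar n\|_T^2\le T\sigma_f^2/w$. Lemma 3 gives $\|b_t\|\le B+M\|e_t\|$, and Jensen's inequality gives $\|\bar b\|_T\le\|b\|_T$. Since $\mathcal G_t(\lambda_t,\bar v_t)=d_t/\alpha$, inequality (5) and the triangle inequality yield

$$\sqrt{\mathbb E\,BLR_w(T)}\le\frac{\|d\|_T}\alpha+\frac1\rho\Big(\sigma_f\sqrt{T/w}+B\sqrt T+M\|e\|_T\Big).$$

Square this, using $(a_1+\dots+a_4)^2\le4\sum_i a_i^2$, and insert Lemma 4. Finally, Lemma 2 and $\mathbb E\|v_t\|\le G$ give $\|d\|_T^2\le\frac\alpha\rho(GST/w+\Delta_h)$. Substituting this gives (9). ∎

**Proof of Corollary 5.1.** (a) By (10),

$$\delta\ge c,\qquad \frac1{\mu_g}\le\frac1c,\qquad \frac{\alpha M\kappa_g}\rho\le1,\qquad B\le\frac{\ell_{f,0}\kappa_g}w,\qquad \eta^2\le\frac1w.$$

The second inequality gives $M=O(\kappa_g)$. Since $T/w\ge1$, inequality (9) becomes

$$\mathbb E\,BLR_w(T)=O\!\left(\frac{(1+G)T}{\alpha\rho w}+\frac{T(\kappa_g^2+\sigma_f^2+\kappa_g^2\sigma_g^2)}{\rho^2w}+\frac{\kappa_g^2H_{2,T}}{\rho^2}\right).$$

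The last two terms are within (2). For the first there are two cases, and each is within (2).

- If $\alpha\ge c'\rho/\kappa_g^3$, it is $O(\kappa_g^4T/(\rho^2w))$.
- If $\alpha\ge c'/\kappa_g^3$, it is $O(\kappa_g^3T/(\rho w))$, because (10) gives $G\le2\ell_{f,0}/c$.

(b) If $h$ is $\ell_h$-Lipschitz, then (4) gives $\|\mathcal G_t(\lambda_t,\bar p_t)\|\le(G+\ell_h)/\rho$. Since (10) gives $w\le\mu_g/c$,

$$BLR_w(T)\le\frac{\mu_g}c\cdot\frac{T(G+\ell_h)^2}{w\rho^2}=O\Big(\frac{\kappa_g^2T}{w\rho^2}\Big).\qquad∎$$

**Proof of Corollary 5.2.** In both cases $B=O(1/w)$ and $\Delta_\beta\le\|\beta_1-\beta_1^*(\lambda_1)\|^2+\eta^2\sigma_g^2=O(1)$. In (a), $\alpha$ and $\delta$ are constants. In (b), $\alpha$, $\eta$ and $\delta$ are constant multiples of $w^{-1/2}$. Substitute these into (9) and use $w\le T$. ∎

## C PROOF OF THE LOWER BOUND

This appendix is not needed for the upper bounds. The use of a cycle on roots of unity is borrowed from the heavy-ball counterexamples of Goujaud et al. (2023).

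**Proof of Proposition 6.** Identify $\mathbb R^2$ with $\mathbb C$, and put

$$\omega:=e^{\mathrm i\pi/w},\qquad u_t:=\omega^t\quad(t\ge1),\qquad R:=\frac{2\alpha}{w|1-\omega|^2}.$$

Since $2/w\le|1-\omega|\le\pi/w$ and $\alpha w\ge10$, we have $2<R\le\alpha w/2$. For $t\ge w$, summing a geometric series gives

$$\bar u_t=\frac{2\omega^t}{w(1-\omega^{-1})},\qquad\text{so that}\qquad |\bar u_t|\ge\frac2\pi\quad\text{and}\quad R\omega^{t+1}=R\omega^t-\alpha\bar u_t.$$

Define $x_t:=R\omega^t$ for $t\ge w$. For $t<w$, define $x_t:=x_{t+1}+\alpha\bar u_t$ backwards. Then $|x_t|\le R+\alpha w$, so every $x_t$ is interior to the disc $\mathcal X$ of radius $2\alpha w$ about the origin.

Fix a smooth $\psi:\mathbb R\to[-1,1]$ supported in $[-1,1]$, with $\psi'(0)=1$. For $\beta=(\beta^{(1)},\beta^{(2)})\in\mathbb R^2$, set

$$f_t(\lambda,\beta):=\begin{cases}\psi(\langle u_t,\lambda-x_t\rangle),&t<w,\\ \psi(|\lambda|-R),&t\ge w,\end{cases}\qquad g_t(\lambda,\beta):=\frac w2\Big((\beta^{(1)})^2+2(\beta^{(2)})^2\Big).$$

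The radial function vanishes for $|\lambda|\le1$. Hence the first two derivatives of every $f_t$ are bounded by absolute constants. The objective changes at most $w-1$ times, so $V_{1,T}\le2w$. With $\phi_t=\frac12\|\cdot\|^2$, $h=0$ and $\beta_1=0$, the other stated constants are immediate.

The two levels are decoupled, so $v_t=p_t=\nabla_\lambda f_t(\lambda_t,0)$. By construction, $\nabla_\lambda f_t(x_t,0)=u_t$. Starting from $\lambda_1=x_1$, induction gives $\lambda_t=x_t$ and $\mathcal G_t(\lambda_t,\bar p_t)=\bar u_t$ for all $t$. Each round $t\ge w$ therefore contributes at least $4/\pi^2$ to the regret. ∎
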